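# Uniform Quantization Suffices for Distributed Optimization over a Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a smooth convex function of $d$ variables from stochastic gradients that $K$ clients send over a Gaussian multiple access channel (MAC). The main theorem of Jha (arXiv:2310.03371) gives a nearly optimal convergence rate for this problem through a two-phase scheme built on random rotations and Wyner–Ziv compression. We obtain the same bound, with the same hypotheses and parameters, by rounding each coordinate to $K$ levels and packing the results in base $K^2$. The proof consists of the textbook analysis of projected gradient descent, one variance computation and one Gaussian tail bound. It also improves the factor $\sqrt{B\sigma}$ in the rate to the optimal $\sigma$, where $B$ bounds the gradients and $\sigma^2$ their variance. Independently of this proof, we give a short analysis of the original Wyner–Ziv scheme and a self-contained proof of the accompanying lower bound.

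## I. Introduction

In over-the-air optimization, clients transmit their gradients simultaneously and the server hears a noisy sum of their signals. The question is how small the optimization error can be after $N$ channel uses. Jha [1] proved a lower bound on this error. The main result of that paper, [1, Theorem IV.3], is a nearly matching upper bound for $K\ge B^2d/\sigma^2$. We give a simpler proof of it.

The scheme behind that theorem, `WZ-OTA`, has two phases. Half of the clients supply a coarse estimate of the gradient. The other half refine it by correlated sampling in a randomly rotated basis. Rotated coordinates can overflow the quantizer, so the estimate is biased and the clients' errors are correlated. The proof in [1] therefore needs a lemma on the Wyner–Ziv estimator, concentration for the rotation, truncated sub-Gaussian moments, bounds on cross terms and bias, and a convergence theorem for biased gradients.

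Two observations make all of these unnecessary.

1. Adding $K$ digits without carries already costs $\log K$ bits per coordinate. Refining the quantizer to $K$ levels only doubles that cost, as a second phase also does. When $K\ge B^2d/\sigma^2$, this quantizer is accurate enough on its own.
2. The least significant digit need not be decoded. Channel noise left in that digit has mean zero and acts as a little extra gradient noise. Leaving it there lets us keep the exact parameters of [1], down to the smallest admissible SNR.

Table I compares the rates.

**Table I.** Leading terms up to constants, under (4) below, for $K\ge 2\ln(KN^{1.5})$ and $C:=\log(1+\mathrm{SNR})\le d$.

| Lower bound | `WZ-OTA` | One-phase scheme |
|:-:|:-:|:-:|
| $\dfrac{D\sigma}{\sqrt{KN}}\sqrt{\dfrac dC}$ | $\dfrac{D\sqrt{B\sigma}}{\sqrt{KN}}\sqrt{\dfrac{d(\log K+\log\log N)}{C}}$ | $\dfrac{D\sigma}{\sqrt{KN}}\sqrt{\dfrac{d\log K}{C}}$ |
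| ([1]; Theorem III.2) | ([1, Theorem IV.3]) | (Theorem IV.1) |

The closest earlier construction is the warm-up scheme `UQ-OTA` of [1]. It uses $\sqrt d+1$ levels and decodes every digit, and its rate has $B$ in place of $\sigma$. Ours is a modification of it, and the components are known. Carry-free packing for computation over a MAC appears in Goldenbaum, Boche and Stańczak [2]; see also the survey [3]. Unbiased rounding is standard in distributed mean estimation [4]. An undecoded lowest layer is familiar from hybrid digital–analog coding, for example [5]. Our contribution is to show that these components already give the main theorem of [1], without the Wyner–Ziv estimators of [6].

Our proof of the lower bound combines two known tools. One is the bound of Barnes and Özgür on Fisher information in terms of mutual information [7]; for over-the-air estimation, see [8]. The other is the integration by parts used in fingerprinting and score attacks [9], [10].

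Section II fixes the model, and Section III states the target bound, a convergence lemma and the lower bound. Section IV presents the schemes, Section V gives the proofs, and Section VI concludes.

## II. Setup

We use the model of [1], with $K\ge2$. Norms are Euclidean unless marked otherwise, and $\log$ has base 2.

### A. Functions and gradient estimates

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The function $f$ is convex and $L$-smooth:
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
At a query point $x$, the clients draw fresh independent vectors $\hat g_1,\dots,\hat g_K$ with
$$\mathbb E\hat g_k=\nabla f(x),\qquad \mathbb E\|\hat g_k-\nabla f(x)\|^2\le\sigma^2,\qquad \|\hat g_k\|\le B .$$
In particular, $f$ is $B$-Lipschitz. The variance cannot exceed $B^2$, and we take $\sigma\le B$, as the proofs in [1] do.

### B. Communication schemes and the channel

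Each iteration takes $\ell$ channel uses. Client $k$ maps $\hat g_k$ and public randomness $U$ to a codeword $\varphi_k\in\mathbb R^\ell$ with $\mathbb E\|\varphi_k\|^2\le\ell P$. The server receives
$$Y=\sum_k\varphi_k+Z,\qquad Z\sim\mathcal N(0,\sigma_z^2\mathbf I_\ell),$$
and computes a gradient estimate $\psi$. Put
$$\mathrm{SNR}=\frac{KP}{\sigma_z^2},\qquad \Lambda=\ln(KN^{1.5}),\qquad A=\sqrt{\frac{K\,\mathrm{SNR}}{2\Lambda}} .$$

Both schemes below use amplitude shift keying (ASK). To send $\tau_k\in[0,m]$ *with range $m$*, client $k$ transmits $\sqrt P\,(2\tau_k/m-1)$, which meets the power constraint. An affine rescaling of the channel output gives
$$y=\sum_k\tau_k+z,\qquad z\text{ centered Gaussian},\qquad \operatorname{Var}z=\frac{m^2\sigma_z^2}{4P}=\frac{(Km/A)^2}{8\Lambda}. \tag{1}$$
The Gaussian tail bound then gives
$$\mathbb P\Big(|z|\ge \frac{Km}{2A}\Big)\le 2e^{-\Lambda}=\frac{2}{KN^{1.5}} . \tag{2}$$

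### C. Over-the-air optimization

A protocol runs $T$ iterations, with $T\ell\le N$, and outputs $\bar x_T\in\mathcal X$. Its error $\mathcal E$ is the supremum of $\mathbb E f(\bar x_T)-\min_{\mathcal X}f$ over all admissible functions and clients.

Our upper bounds use projected stochastic gradient descent (PSGD). Starting from any $x_0\in\mathcal X$, it computes
$$x_{t+1}=\Gamma_{\mathcal X}(x_t-\eta\psi_t),\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t ,$$
where $\Gamma_{\mathcal X}$ is the Euclidean projection. The schemes use fresh randomness in each iteration.

## III. Preliminaries and a lower bound

### A. The benchmark from prior work

Define
$$p=\Big\lfloor\frac{\log(1+A)}{\log K}\Big\rfloor,\qquad p'=\Big\lfloor\frac{\log(1+A)}{\log K+\log\log N}\Big\rfloor,\qquad \frac1q=\frac1p+\frac1{p'} . \tag{3}$$
Theorem IV.3 of [1] states that if
$$K\ge B^2d/\sigma^2\qquad\text{and}\qquad 1\le p,p'\le d, \tag{4}$$
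then PSGD with `WZ-OTA` achieves, for a universal constant $c_3$,
$$\mathcal E\le\frac{c_3D\sqrt{B\sigma}}{\sqrt{KN}}\sqrt{\frac dq}+\frac{LD^2d}{2Nq}. \tag{5}$$
In [1], the numbers of blocks $d/p$ and $d/p'$ and the number of iterations $Nq/d$ are taken to be integers. We follow this convention whenever a bound is written in terms of $q$.

### B. A general convergence bound

We never have to estimate a bias. It is enough that $\psi$ usually coincides with an unbiased estimate, which the server need not be able to compute.

**Lemma III.1.** *Suppose that at every query point $x$ there is a random vector $\psi^\circ$, defined from the randomness of that iteration, such that*
$$\mathbb E\psi^\circ=\nabla f(x),\qquad \mathbb E\|\psi^\circ-\nabla f(x)\|^2\le\alpha^2,\qquad \mathbb P(\psi\ne\psi^\circ)\le\varepsilon .$$
*Then PSGD with $1/\eta=L+\alpha\sqrt T/D$ satisfies*
$$\mathbb Ef(\bar x_T)-\min_{\mathcal X} f\le\frac{D\alpha}{\sqrt T}+\frac{LD^2}{2T}+DBT\varepsilon .$$

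The case $\varepsilon=0$ is standard; see [11, Theorem 6.3]. We include its proof.

### C. Lower bound for over-the-air optimization

**Theorem III.2.** *Let $\mathcal X$ be a ball of diameter $D$, and let $J=KN\min\{d,\ln(1+\mathrm{SNR})\}$. Every protocol has*
$$\mathcal E\ge\frac{D\sigma}{16}\min\Big\{1,\sqrt{d/J}\Big\}.$$

This contains [1, Theorem III.3], whose hypothesis $N\ge d/(K\log(1+\mathrm{SNR}))$ implies $J\ge d\ln2$.

## IV. A digital communication scheme with one phase

### A. The scheme `KQ-OTA`

Let $r=\lceil p/2\rceil$, and split the coordinates into $\ell=\lceil d/r\rceil$ blocks of size $r$. A short last block is padded with zero digits. Each block takes one channel use.

*a) Quantization.* For each coordinate $i$, client $k$ rounds
$$(K-1)\,\frac{\hat g_k(i)+B}{2B}\in[0,K-1]$$
up or down at random, preserving its mean. All roundings are independent. The result is a digit $u_k(i)\in\{0,\dots,K-1\}$.

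*b) Encoding.* Number the coordinates of a block $0,\dots,r-1$. Client $k$ forms
$$\tau_k=\sum_{i=0}^{r-1}u_k(i)K^{2i}.$$
In base $K$, this is the string of the client's digits separated by zeros. Its length is at most $2r-1\le p$, so $0\le\tau_k\le K^p-1\le A$. The client sends $\tau_k$ by ASK with range $A$.

*c) Decoding.* The server obtains $y$ as in (1) and computes the unique expansion
$$(y+K/2)\bmod K^{2r}=\sum_{i=0}^{r-1}\lambda_iK^{2i}$$
in which every $\lambda_i$ lies in $[0,K^2)$, the lowest digit $\lambda_0$ is real, and the others are integers. It sets $\hat s(0)=\lambda_0-K/2$ and $\hat s(i)=\lambda_i$ for $i\ge1$. It joins the blocks into $\hat s\in\mathbb R^d$ and outputs
$$\psi=\frac{2B}{K(K-1)}\,\hat s-B\mathbf 1 . \tag{6}$$

**Theorem IV.1 (main theorem).** *Let $K\ge B^2d/\sigma^2$, $p\ge1$ and $T=\lfloor N/\ell\rfloor\ge1$. Then PSGD with `KQ-OTA` achieves*
$$\mathcal E\le\frac{5D\sigma}{\sqrt{KT}}+\frac{LD^2}{2T}. \tag{7}$$
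*In particular, under (4),*
$$\mathcal E\le\frac{5D\sigma}{\sqrt{KN}}\sqrt{\frac dq}+\frac{LD^2d}{2Nq}. \tag{8}$$
*Since $\sigma\le\sqrt{B\sigma}$, the bound (5) holds with $c_3=5$.*

*Remark 1.* As in [1], the clients use a finite constellation and need not know $\sigma$. Encoding and decoding take $O(d)$ arithmetic operations, compared with $O(d\log d)$ for `WZ-OTA`. No randomness has to be shared.

*Remark 2.* If $K\ge2\Lambda$, then $A\ge\sqrt{\mathrm{SNR}}$. Together with $p\ge1$, this gives $p\ge\log(1+\mathrm{SNR})/(4\log K)$. Under (4), the first term of (7) is then within a factor $O(\sqrt{\log K})$ of the lower bound. The corresponding factor in [1] is $\sqrt{(B/\sigma)(\log K+\log\log N)}$.

### B. The Wyner–Ziv scheme `WZ-OTA` revisited

Theorem IV.1 does not use this subsection. We include it because [1] states its theorem for a particular scheme, and Lemma III.1 shortens the analysis of that scheme too.

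As in [1], let $K=2n$, let $d$ be a power of 2, and split the clients into halves $\mathcal C_1$ and $\mathcal C_2$. Let $\mathbf R=d^{-1/2}\mathbf{HD}'$, where $\mathbf H$ is the Walsh–Hadamard matrix and $\mathbf D'$ is diagonal with independent uniform signs. Fix an integer $I\ge6\sqrt{\ln(K^{1.5}N)}$, and put $\mu=BI/(2\sqrt d)$.

*a) Side information.* The clients in $\mathcal C_1$ round each coordinate, independently and without bias, to 7 equally spaced levels in $[-B,B]$. Let $b$ be the average of the rounded vectors.

*b) Refinement.* For $k\in\mathcal C_2$, let $Q_k(x)(j)=\#\{i\le I:U_{k,i}(j)\le x(j)\}$, where the public thresholds $U_{k,i}(j)$ are independent and uniform on $[-\mu,\mu]$. Client $k$ sends the digits $Q_k(\mathbf R\hat g_k)$. If there is no decoding error, the server's estimate $\psi$ equals
$$\tilde\psi=b+\frac{2\mu}{nI}\,\mathbf R^{-1}\sum_{k\in\mathcal C_2}\big(Q_k(\mathbf R\hat g_k)-Q_k(\mathbf Rb)\big). \tag{9}$$
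This is [1, (10)], whose $M$ and $S$ are $\mu/n$ and $b/n$.

*c) Transmission.* Phase $a\in\{1,2\}$ packs $p_a$ digits per channel use in base $w_a$, where $w_1=6n+1$ and $w_2=In+1$. It uses ASK with range $(w_a^{p_a}-1)/n$. No carries occur in the sum, so the server rounds $y$ to the nearest integer and reads off the digit sums.

**Theorem IV.2.** *Let $K\ge B^2d/\sigma^2$, and let $p_a=\lfloor\log_{w_a}(1+A/2)\rfloor\ge1$ for $a=1,2$. Put $\ell=\lceil d/p_1\rceil+\lceil d/p_2\rceil$, and suppose $T=\lfloor N/\ell\rfloor\ge1$. Then PSGD with `WZ-OTA` achieves*
$$\mathcal E\le\frac{7D\sqrt{B\sigma}}{\sqrt{KT}}+\frac{LD^2}{2T}.$$

*Remark 3.* These block sizes differ from (3) in two ways. First, they use the actual bases $w_a$, as the proof in [1] does; its theorem statement abbreviates the denominators. Second, $A/2$ replaces $A$. Nearest-point decoding tolerates noise up to half the constellation spacing, whereas [1, Section VI-B] allows a full spacing. Theorem IV.1 needs neither adjustment and attains (5) with the parameters (3) exactly as printed.

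## V. Proofs

The main theorem is proved in Subsections B and C, which do not use Subsections A and D.

In A and D we use Hoeffding's lemma: a centered variable $X$ confined to an interval of length $c$ has variance proxy $c^2/4$. Here *variance proxy $v$* means that $\mathbb Ee^{aX}\le e^{a^2v/2}$ for all real $a$. It implies $\mathbb P(|X|>t)\le2e^{-t^2/(2v)}$.

### A. Proof of Theorem III.2

Center $\mathcal X$ at the origin, and put $\delta=\frac12\min\{1,\sqrt{d/J}\}$. For $\theta\in[-\delta,\delta]^d$, take
$$f_\theta(x)=-\frac\sigma{\sqrt d}\langle\theta,x\rangle,\qquad \hat g_{k,t}=-\frac\sigma{\sqrt d}\,\xi_{k,t},$$
where the $\xi_{k,t}(j)$ are independent signs with means $\theta_j$. These instances are admissible. The vector $\hat x=2\bar x_T/D$ has norm at most 1, and the error equals
$$\frac{D\sigma}{2\sqrt d}\big(\|\theta\|-\mathbb E_\theta\langle\theta,\hat x\rangle\big). \tag{10}$$

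*The channel.* Fix $\theta$, and include all of the protocol's randomness in $U$. Put
$$\xi_t=(\xi_{k,t})_k,\qquad S_t=\sum_k(\xi_{k,t}-\theta),\qquad V_t=\mathbb E[S_t\mid U,Y_t].$$
Let $\nu_0$ be the law of $\xi_t$, and let $\nu$ be its conditional law given $(U,Y_t)$. The entropy inequality $\mathbb E_\nu G\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^G$ and Hoeffding's lemma give
$$\langle a,V_t\rangle\le \mathrm{KL}(\nu\|\nu_0)+K\|a\|^2/2\qquad\text{for all }a\in\mathbb R^d.$$
Taking $a=V_t/K$ and averaging bounds $V_t$ by a mutual information:
$$\mathbb E\|V_t\|^2\le2K\,\mathsf I(\xi_t;Y_t\mid U)\le K\ell\ln(1+\mathrm{SNR}).$$
For the last step, note that the codewords are independent given $U$. The conditional variances of the coordinates of $Y_t$ therefore sum, in expectation, to at most $\ell(KP+\sigma_z^2)$. The Gaussian maximum-entropy bound and Jensen's inequality finish the step.

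We also have $\mathbb E\|V_t\|^2\le\mathbb E\|S_t\|^2\le Kd$. The gradients do not depend on the queries, so the pairs $(\xi_t,Y_t)$ are independent given $U$, and $\mathbb E[V_t\mid U]=0$. Hence $S=\sum_tS_t$ and $V=\sum_tV_t$ satisfy
$$\mathbb E[S\mid U,(Y_t)_t]=V,\qquad \mathbb E\|V\|^2\le J .$$

*The prior.* The function $F(\theta)=\mathbb E_\theta\hat x$ is a polynomial. Differentiating the probabilities of the signs gives
$$(1-\theta_j^2)\,\partial_jF_j=\mathbb E_\theta[\hat x(j)S(j)]=\mathbb E_\theta[\hat x(j)V(j)].$$
Now draw $\theta$ uniformly from $[-\delta,\delta]^d$. Integration by parts and Cauchy–Schwarz yield
$$\mathbb E\langle\theta,\hat x\rangle=\mathbb E\sum_j\frac{\delta^2-\theta_j^2}{2}\,\partial_jF_j=\mathbb E\sum_j\frac{\delta^2-\theta_j^2}{2(1-\theta_j^2)}\,\hat x(j)V(j)\le\frac{\delta^2\sqrt J}{2}\le\frac{\delta\sqrt d}{4}.$$
Since $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\delta\sqrt d/2$, the average of (10) is at least $D\sigma\delta/8$. ∎

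### B. Proof of Lemma III.1

First run PSGD with $\psi_t^\circ$ in place of $\psi_t$. Let $x^*$ minimize $f$, and put
$$\gamma=\alpha\sqrt T/D,\qquad e_t=\psi_t^\circ-\nabla f(x_t),\qquad \Delta_t=x_{t+1}-x_t,\qquad \rho_t=\|x_t-x^*\|^2 .$$
Smoothness with convexity, the optimality condition for the projection, and Young's inequality give, respectively,
$$
\begin{aligned}
f(x_{t+1})-f(x^*)&\le\langle\psi_t^\circ-e_t,\,x_{t+1}-x^*\rangle+\tfrac L2\|\Delta_t\|^2,\\
\langle\psi_t^\circ,\,x_{t+1}-x^*\rangle&\le\tfrac{L+\gamma}2\big(\rho_t-\rho_{t+1}-\|\Delta_t\|^2\big),\\
-\langle e_t,\Delta_t\rangle&\le\tfrac1{2\gamma}\|e_t\|^2+\tfrac\gamma2\|\Delta_t\|^2 .
\end{aligned}
$$
Their sum is
$$f(x_{t+1})-f(x^*)\le\tfrac{L+\gamma}2(\rho_t-\rho_{t+1})+\tfrac1{2\gamma}\|e_t\|^2-\langle e_t,x_t-x^*\rangle .$$
The last term has mean zero. Averaging over $t$ and using convexity, the expected error of this run is at most
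$$\frac{(L+\gamma)D^2}{2T}+\frac{\alpha^2}{2\gamma}=\frac{D\alpha}{\sqrt T}+\frac{LD^2}{2T}.$$

Drive the actual run with the same randomness. The two runs agree until the first iteration in which $\psi\ne\psi^\circ$, so their outputs differ with probability at most $T\varepsilon$. Any two values of $f$ on $\mathcal X$ differ by at most $DB$. ∎

### C. Proof of Theorem IV.1

Let $s=\sum_ku_k$. Its coordinates are integers in $[0,K^2-K]$. By (1) with $m=A$, in each block
$$y+\frac K2=\Big(s(0)+z+\frac K2\Big)+\sum_{i=1}^{r-1}s(i)K^{2i},\qquad \operatorname{Var}z=\frac{K^2}{8\Lambda}\le\frac{K^2}4,$$
where we used $\Lambda\ge\ln2>1/2$. If $|z|<K/2$, the term in parentheses lies in $(0,K^2)$. The display is then exactly the decoder's expansion, so $\hat s(0)=s(0)+z$ and $\hat s(i)=s(i)$ for $i\ge1$.

Let $s^\circ$ be $s$ with each block's noise $z$, whatever its size, added to that block's lowest coordinate. Define $\psi^\circ$ by (6) with $s^\circ$ in place of $\hat s$. By (2) and a union bound over the blocks,
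$$\mathbb P(\psi\ne\psi^\circ)\le\varepsilon:=\frac{2\ell}{KN^{1.5}} .$$

Given the gradients, $\psi^\circ$ has mean $\frac1K\sum_k\hat g_k$. Each coordinate of $s^\circ$ has conditional variance at most $K/4+K^2/4$, from the $K$ roundings and the channel noise. Thus $\psi^\circ$ is unbiased, and
$$\mathbb E\|\psi^\circ-\nabla f(x)\|^2\le\frac{\sigma^2}K+\frac{B^2d}{K^2}\cdot\frac{K+K^2}{(K-1)^2}\le\frac{\sigma^2}K+\frac{6B^2d}{K^2}\le\frac{7\sigma^2}K .$$

Apply Lemma III.1 with $\alpha^2=7\sigma^2/K$. Since $T\ell\le N$ and $B\le\sigma\sqrt K$,
$$DBT\varepsilon\le\frac{2DB}{K\sqrt N}\le\frac{2D\sigma}{\sqrt{KT}} .$$
As $\sqrt7+2<5$, this proves (7).

Finally, $r\ge p/2$ and $p'\le p$. With the integrality convention of Section III-A, these give $\ell\le2d/p\le d/q$. Hence $T\ge Nq/d$, and (8) follows. ∎

### D. Proof of Theorem IV.2

Let $\bar g_a$ be the average gradient in $\mathcal C_a$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf R$, $b$ and the gradients. With $\tilde\psi$ from (9), define the unbiased estimate
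$$\psi^\circ=\bar g_2+\tilde\psi-\mathbb E[\tilde\psi\mid\mathcal G].$$

*Variance.* A threshold $U_{k,i}(j)$ contributes to (9) only if it falls between $(\mathbf R\hat g_k)(j)$ and $(\mathbf Rb)(j)$. Given $\mathcal G$, this has probability at most $|\mathbf R(\hat g_k-b)(j)|/(2\mu)$. The thresholds are independent, $\mathbf R$ is orthogonal, and $2\mu/I=B/\sqrt d$. Therefore
$$\mathbb E\big[\|\psi^\circ-\bar g_2\|^2\mid\mathcal G\big]\le\frac{2\mu}{n^2I}\sum_{k\in\mathcal C_2}\|\mathbf R(\hat g_k-b)\|_1\le\frac B{n^2}\sum_{k\in\mathcal C_2}\|\hat g_k-b\| .$$
For $k\in\mathcal C_2$, the vectors $\hat g_k$ and $b$ are independent and have the same mean, so
$$\mathbb E\|\hat g_k-b\|^2\le\sigma^2+\frac{\sigma^2}n+\frac{B^2d}{36n}\le\Big(\frac{3\sigma}2\Big)^2 .$$
It follows that $\mathbb E\|\psi^\circ-\nabla f(x)\|^2\le(2\sigma^2+3B\sigma)/K\le5B\sigma/K$.

*Agreement.* If all coordinates of $\mathbf Rb$ and of $\mathbf R\hat g_k$, $k\in\mathcal C_2$, lie in $[-\mu,\mu]$, then $\mathbb E[\tilde\psi\mid\mathcal G]=\bar g_2$. In that case $\psi^\circ=\tilde\psi$.

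Given the gradients, each coordinate of $\mathbf R\hat g_k$ or $\mathbf R\bar g_1$ is a sum with independent random signs and has variance proxy $B^2/d$. Given $\mathbf R$ as well, each coordinate of $\mathbf R(b-\bar g_1)$ is a sum of $nd$ independent centered terms, each confined to an interval of length $B/(3n\sqrt d)$. Its variance proxy is $B^2/(36n)\le B^2/d$, because $K\ge d$.

So each of the $(n+1)d\le K^2$ coordinates in question has variance proxy $2B^2/d$. It leaves $[-\mu,\mu]$ with probability at most $2e^{-I^2/16}\le2K^{-3}N^{-2}$.

Both ASK ranges are at most $A/K$. By (2), each channel use is misdecoded with probability at most $2/(KN^{1.5})$. We may therefore take
$$\varepsilon=\frac{2\ell}{KN^{1.5}}+\frac2{KN^2},\qquad\text{so that}\qquad DBT\varepsilon\le\frac{4DB}{K\sqrt N}\le\frac{4D\sigma}{\sqrt{KT}} .$$
Lemma III.1 with $\alpha^2=5B\sigma/K$ completes the proof, since $\sigma\le\sqrt{B\sigma}$ and $\sqrt5+4<7$. ∎

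## VI. Conclusion

With $K\ge B^2d/\sigma^2$ clients, uniform quantization reaches the centralized gradient variance $O(\sigma^2/K)$, apart from rare decoding failures. It needs no more channel uses per iteration than [1] allots to its two phases. This gives the main bound of [1] by an elementary argument and removes the factor $\sqrt{B/\sigma}$ from it. We have not determined whether the remaining factor $\sqrt{\log K}$ is necessary.
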